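\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}_0}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{Safe Linear Feedback under Two-Sided Affine Constraints: Bounded-Degree Barriers, Approximate Synthesis, and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safe linear controllers are usually designed by fixing the form of a barrier function in advance. When such a design fails, a safe controller may still exist. In this paper, we study the existence question itself, for continuous-time linear systems with $n$ states and $p$ two-sided affine constraints that hold strictly at the origin. We first show that every stabilizing gain has a polynomial barrier function of degree $O((n\log(8/\epsilon)+\log p)/\epsilon)$ that certifies all initial states whose trajectories respect the constraints with relative margin $\epsilon$. This degree depends on neither the plant matrices nor the gain. We then give an algorithm that, for a semialgebraic initial set, either returns a safe stabilizing gain or proves that no stabilizing gain is safe with margin $\epsilon$. It accommodates a quadratic cost, stability margins, and safety under constant actuator gain errors, and it runs in polynomial time in the data and $1/\epsilon$ when the numbers of states and inputs are fixed. Finally, we show that the margin cannot be removed. For one fixed plant and one fixed initial polytope, it is undecidable whether some real stabilizing gain keeps the state in a given symmetric polytope.
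\end{abstract}

\section{Introduction}
Control barrier functions (CBFs)~\cite{ames} enforce state constraints through an inequality on the input. They are often implemented as safety filters, which make the loop nonlinear. This can destroy stability~\cite{dynprop,lawan}, and it complicates the certification of gain and phase margins~\cite{margins}.

For these reasons, Mestres, Mousavi, Ong, and Ames~\cite{source} asked when a \emph{linear} feedback is both safe and stabilizing. They characterized the gains that satisfy given high-order CBF (HOCBF) inequalities globally, and they optimized cost and stability margins over that class. Their conditions are exact for this certificate, but only sufficient for safety. For instance, they admit no gain for a double integrator with position and velocity limits (Section~\ref{sec:example}). Input limits are not covered, and safety is guaranteed only for the nominal plant.

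Other certificates also leave a gap. Invariant ellipsoids give convex conditions~\cite{boyd}, but they can overestimate the peak of an output by a factor approaching $2n-1$, as in an example of Feron reproduced in~\cite[Example~2]{abate}. Sharp bounds on their conservatism for the Euclidean norm appear in~\cite{similarity}. Hinrichsen, Plischke, and Wirth~\cite{hpw} characterized stabilization with a quadratically certified transient bound and left the general case open. Designs based on the Kreiss constant~\cite{apkarian} control the peak up to a factor $en$.

Polynomial certificates are more accurate~\cite{abate}, and there are hierarchies that converge for a \emph{given} system~\cite{chesi,fantuzzi}. This does not settle synthesis. The set of stabilizing gains is not compact: it typically contains arbitrarily stiff and arbitrarily lightly damped loops. Without a degree bound that is uniform over this set, failure at any level of a hierarchy is inconclusive. To our knowledge, no such bound was known.

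We make three contributions, all for two-sided affine constraints on states and inputs that hold strictly at the origin. First, we prove a converse barrier theorem whose degree bound depends only on the dimension, the number of constraints, and a tolerance $\epsilon$ (Theorem~\ref{thm:barrier}). For a polytope of initial states, one matrix inequality of known size is therefore sufficient for safe stabilization, and necessary up to $\epsilon$. Second, we give a synthesis algorithm that is complete and globally optimal up to $\epsilon$, with margins for both stability and safety (Theorem~\ref{thm:synthesis}). It takes polynomial time in fixed dimension, and it also solves the problem of~\cite{hpw} up to any tolerance. Third, we prove that at $\epsilon=0$ the existence of a safe stabilizing real gain is undecidable, even for unstructured state feedback and compact polytopes (Theorem~\ref{thm:undecidable}).\footnote{Notation: We write $[p]=\{1,\dots,p\}$. For vectors, $\norm{\cdot}_1$, $\norm{\cdot}_2$, and $\norm{\cdot}_\infty$ are the usual norms. For transfer matrices, $\norm{\cdot}_\infty$ is the $H_\infty$ norm. The vectors $e_i$ form the standard basis, $\delta_{ij}$ is the Kronecker delta, and $M^*$ is the conjugate transpose. A set is semialgebraic if it is described by a Boolean combination of polynomial inequalities. Inputs to algorithms are rational, and polynomials are given by their full lists of coefficients.}

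\section{Background}

\subsection{Linear systems with two-sided constraints}
Consider the system
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad y=Cx+Du+d,
\end{equation}
with $x\in\real^n$, $u\in\real^m$, and $y\in\real^p$. The safety requirement is $\norm{y(t)}_\infty\le1$ for all $t\ge0$. We assume throughout that $\norm{d}_\infty<1$. This format covers asymmetric box constraints on states, outputs, and inputs. After adding redundant opposite bounds, it also covers every compact polytope with the origin in its interior. We assume nothing about relative degrees, invariant zeros, or the number of constraints.

A gain $K\in\real^{m\times n}$ is \emph{stabilizing} if $A_K=A-BK$ is Hurwitz. Under $u=-Kx$, the output is $y_K(x)=(C-DK)x+d$, and its peak from the initial state $x$ is
\[
\rho_K(x)=\sup_{t\ge0}\norm{y_K(e^{A_Kt}x)}_\infty .
\]
The convex set $\{x:\rho_K(x)\le1\}$ is the maximal output admissible set of the closed loop~\cite{gilbert}.

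\begin{definition}[Safe gains]
Let $\Xc\subseteq\real^n$ be a set of initial states, and let $\epsilon\ge0$. A gain $K$ is \emph{$\epsilon$-safe} if $\rho_K(x)\le1/(1+\epsilon)$ for all $x\in\Xc$. It is \emph{safe} if it is $0$-safe.
\end{definition}

Thus an $\epsilon$-safe gain remains safe when each constraint interval is shrunk about its midpoint by the factor $1+\epsilon$. The set $\Xc$ need not be invariant.

\begin{problem}\label{prob:existence}
Characterize the existence of a safe stabilizing gain, without prescribing a barrier function.
\end{problem}

\subsection{Optimality and margins}
Given $Q\succ0$ and $R\succ0$, the quadratic cost of a stabilizing gain, summed over the initial states $e_1,\dots,e_n$, is $J(K)=\tr X$, where
\begin{equation}\label{eq:cost}
A_K^\top X+XA_K+Q+K^\top RK=0 .
\end{equation}
As in~\cite{source}, we impose stability margins by bounding the input sensitivity $S_K(s)=I-K(sI-A_K)^{-1}B$. We also ask that safety survive constant actuator errors $u=-\Delta Kx$, with $\Delta$ in a set $\Dc\subseteq\real^{m\times m}$ that contains $I$. A set $\Kc\subseteq\real^{m\times n}$ describes any required controller structure. For $\gamma\in(1,\infty]$, let $\Mc_\epsilon$ be the set of $K\in\Kc$ such that $\Delta K$ is stabilizing and $\epsilon$-safe for all $\Delta\in\Dc$, and $\norm{S_K}_\infty<\gamma$.

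\begin{problem}\label{prob:optimal}
Minimize $J$ over $\Mc_0$, or show that $\Mc_0$ is empty.
\end{problem}

\subsection{Polynomial lifts}\label{sec:lifts}
Fix $\epsilon\in(0,1]$. Throughout, $k$ is the least positive integer with
\begin{equation}\label{eq:k}
(1+\epsilon)^{2k}>1024\,pN^4,\qquad N=\binom{n+k}{n}.
\end{equation}
It satisfies
\begin{equation}\label{eq:kbound}
k\le\big\lceil(16n\ln(8/\epsilon)+2\ln p)/\epsilon\big\rceil .
\end{equation}
Indeed, the bounds $N\le(e(1+k/n))^n$ and $\ln w\le\ln(8/\epsilon)+\epsilon w/8-1$ give $\ln N\le n\ln(8/\epsilon)+\epsilon(n+k)/8$. Since $\ln(1+\epsilon)\ge\epsilon/2$, inequality~\eqref{eq:k} holds whenever
\[
k\epsilon/4>\ln32+\tfrac12\ln p+2n\ln(8/\epsilon)+n/4 .
\]
The right side of~\eqref{eq:kbound} has this property because $2n\ln8>\ln32+n/4$.

Let $z(x)\in\real^{N-1}$ list the monomials in $x$ of degrees $1,\dots,k$, ordered by degree. Along $\dot x=A_Kx$ we have $\dot z=G_Kz$, where $G_K$ is affine in $K$ and block diagonal with first block $A_K$. The eigenvalues of $G_K$ are sums of eigenvalues of $A_K$. Hence $G_K$ is Hurwitz if and only if $A_K$ is. For $i\in[p]$, define $\ell_{K,i}\in\real^{N-1}$ by
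\begin{equation}\label{eq:ell}
\ell_{K,i}^\top z(x)=\frac{y_{K,i}(x)^k-d_i^k}{1-|d_i|^k}.
\end{equation}
By the triangle inequality,
\begin{equation}\label{eq:ellsafe}
|\ell_{K,i}^\top z(x)|\le1\ \Longrightarrow\ |y_{K,i}(x)|\le1 .
\end{equation}

An estimate for the lifted system that loses a power of $N$ loses only the $k$-th root of that factor for the original system. This amplification is known from the approximation of the joint spectral radius~\cite{blondel,parrilo}. To use it here, we need peak estimates whose loss is polynomial in the dimension and independent of the matrix.

\section{Barrier Functions of Bounded Degree}
This section solves Problem~\ref{prob:existence} up to the tolerance $\epsilon$. We first construct a quadratic Lyapunov function that is comparable to the peak of one output. We then apply it to the lifted system.

\subsection{A uniform quadratic estimate}
The construction below uses the Takenaka--Malmquist all-pass factors~\cite{heuberger}, ordered from the slowest mode to the fastest. The integral bound in its second step is a special case of the Hankel singular value bound of~\cite{glover}, and we prove it directly.

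\begin{lemma}[Quadratic approximation of the peak]\label{lem:quadratic}
Let $G\in\real^{\nu\times\nu}$ be Hurwitz, let $\ell\in\real^\nu$, and define $|z|_\star=\sup_{t\ge0}|\ell^\top e^{Gt}z|$. There exist $P\succeq\ell\ell^\top$ and $\alpha>0$ such that $G^\top P+PG\preceq-\alpha P$ and
\[
z^\top Pz\le64\,\nu^4|z|_\star^2\qquad\forall z\in\real^\nu .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a nonincreasing quadratic form.} Let $\lambda_1,\dots,\lambda_\nu$ be the eigenvalues of $G$, with multiplicity, ordered so that $\sigma_j=-\re\lambda_j$ is nondecreasing. Set $\sigma_0=0$, $\Pi_0=I$, and
\[
\Pi_i=\prod_{j=1}^i(G-\lambda_jI)(G+\bar\lambda_jI)^{-1},\qquad i\in[\nu].
\]
The inverses exist because $G$ is Hurwitz, and $\Pi_\nu=0$ by the Cayley--Hamilton theorem. Define $g_i(z)=\ell^\top(\Pi_{i-1}-\Pi_i)z$, so that $\sum_{j>i}g_j(z)=\ell^\top\Pi_iz$. The identity $(G+\bar\lambda_iI)\Pi_i=(G-\lambda_iI)\Pi_{i-1}$ gives
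\[
G(\Pi_{i-1}-\Pi_i)=\lambda_i(\Pi_{i-1}-\Pi_i)-2\sigma_i\Pi_i .
\]
All these matrices commute. Along $\dot z=Gz$ we therefore have $\dot g_i=\lambda_ig_i-2\sigma_i\sum_{j>i}g_j$. The real quadratic form $W=\sum_i|g_i|^2$ then satisfies
\begin{align*}
\dot W&=-2\sum_{i,j}\sigma_{\min(i,j)}\,\bar g_ig_j\\
&=-2\sum_{i=1}^\nu(\sigma_i-\sigma_{i-1})\Big|\sum_{j\ge i}g_j\Big|^2\le0 .
\end{align*}
Moreover, $(\ell^\top z)^2=|\sum_ig_i|^2\le\nu W(z)$.

\emph{Step 2: an upper bound on $W$.} Fix $i\in[\nu]$. Let $b\in\real^i$ have entries $b_j=\sqrt{2\sigma_j}$. Let $M\in\mathbb{C}^{i\times i}$ be lower triangular, with $M_{jj}=\bar\lambda_j$ and $M_{jl}=-b_jb_l$ for $j>l$. Then $M$ is Hurwitz and $M+M^*=-bb^\top$. Both Gramians of $(M,b,b^\top)$ thus equal the identity, and taking traces gives
\[
\int_0^\infty\norm{e^{Mt}b}_2^2\,dt=\int_0^\infty\norm{b^\top e^{Mt}}_2^2\,dt=i .
\]
Let $f(t)=b^\top e^{Mt}b$. Writing $f(2t)=(b^\top e^{Mt})(e^{Mt}b)$ and using the Cauchy--Schwarz inequality, we obtain $\int_0^\infty|f|\,dt\le2i$. By the matrix determinant lemma, the Laplace transform of $f$ satisfies
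\[
1-\hat f(s)=\frac{\det(sI+M^*)}{\det(sI-M)}=\prod_{j=1}^i\frac{s+\lambda_j}{s-\bar\lambda_j}.
\]
The spectrum of $-G$ lies in the open right half-plane, so we may evaluate this identity at $s=-G$. The result is
\[
\Pi_i=I-\int_0^\infty f(t)e^{Gt}\,dt .
\]
Hence $|\ell^\top\Pi_iz|\le(1+2i)|z|_\star$, which also holds for $i=0$. It follows that $|g_i(z)|\le4i|z|_\star$ and $\nu W(z)\le16\nu^4|z|_\star^2$. So the matrix of $\nu W$ has the required properties with $\alpha=0$ and with $16$ in place of $64$.

\emph{Step 3: strict decay.} The kernel of the seminorm $|\cdot|_\star$ is $G$-invariant. On the quotient by this kernel, $|\cdot|_\star$ is a norm and $e^{Gt}\to0$. Thus there is $T>0$ with $|e^{GT}z|_\star\le|z|_\star/2$ for all $z$, which gives $|\ell^\top e^{Gt}z|\le2^{1-t/T}|z|_\star$. Choose $0<\beta<\min\{\sigma_1,(\ln2)/T\}$. Then $G+\beta I$ is Hurwitz, and its seminorm is at most $2|\cdot|_\star$. Steps 1 and 2 applied to $G+\beta I$ give the claim with $\alpha=2\beta$.
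\end{proof}

\subsection{The converse barrier theorem}

\begin{theorem}[Barrier functions of bounded degree]\label{thm:barrier}
Consider~\eqref{eq:plant} with $\norm{d}_\infty<1$. Let $\epsilon\in(0,1]$, and let $k$ be as in~\eqref{eq:k}--\eqref{eq:kbound}. For every stabilizing $K$, there exist $\alpha>0$ and a polynomial $h(x)=1-z(x)^\top Pz(x)$ of degree at most $2k$, with $P\succeq\ell_{K,i}\ell_{K,i}^\top$ for all $i\in[p]$, such that:
\begin{enumerate}
\item $\nabla h(x)^\top A_Kx+\alpha h(x)>0$ for all $x\in\real^n$;
\item if $h(x)\ge0$, then $\rho_K(x)\le1$;
\item if $\rho_K(x)\le1/(1+\epsilon)$, then $h(x)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:quadratic} to $(G_K,\ell_{K,i})$ for each $i\in[p]$, obtaining $P_i$ and $\alpha_i$. Let $P=\sum_iP_i$ and $\alpha=\min_i\alpha_i$. Then $P\succeq\ell_{K,i}\ell_{K,i}^\top$ and $G_K^\top P+PG_K\preceq-\alpha P$. Along the closed loop, this gives $\dot h\ge\alpha(1-h)$, which proves 1).

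By 1), the set $\{h\ge0\}$ is forward invariant. On this set we have $(\ell_{K,i}^\top z)^2\le z^\top Pz\le1$. Hence 2) follows from~\eqref{eq:ellsafe}.

For 3), let $\rho=\rho_K(x)\le1/(1+\epsilon)$. The trajectory from $x$ converges to the origin, so $|d_i|\le\rho$. By~\eqref{eq:k}, $\rho^k<1/2$. Therefore~\eqref{eq:ell} gives
\[
\sup_{t\ge0}|\ell_{K,i}^\top e^{G_Kt}z(x)|\le\frac{2\rho^k}{1-\rho^k}\le4\rho^k .
\]
By Lemma~\ref{lem:quadratic} and~\eqref{eq:k}, $z(x)^\top Pz(x)\le1024\,pN^4\rho^{2k}<1$.
\end{proof}

Item 1) says that $u=-Kx$ satisfies a CBF inequality on all of $\real^n$, as required in~\cite{source}. For affine barrier functions, that requirement imposes linear equations on $K$. For barrier functions of degree $2k$, it costs only the tolerance $\epsilon$. Since $k$ does not depend on $K$, we obtain a finite condition for synthesis.

\begin{corollary}[Conditions for safe stabilizability]\label{cor:lmi}
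In the setting of Theorem~\ref{thm:barrier}, let $\Xc$ be the convex hull of $x_1,\dots,x_q$. Consider the following conditions on $(K,P)$:
\begin{subequations}\label{eq:lmi}
\begin{align}
&P\succ0,\quad G_K^\top P+PG_K\prec0,\label{eq:lmia}\\
&P\succeq\ell_{K,i}\ell_{K,i}^\top\quad\forall i\in[p],\\
&z(x_j)^\top Pz(x_j)\le1\quad\forall j\in[q].
\end{align}
\end{subequations}
If $(K,P)$ satisfies~\eqref{eq:lmi}, then $K$ is safe and stabilizing. Conversely, if $K$ is $\epsilon$-safe and stabilizing, then $(K,P)$ satisfies~\eqref{eq:lmi} for some $P$.
\end{corollary}
\begin{proof}
By~\eqref{eq:lmia}, $G_K$ is Hurwitz, and hence so is $A_K$. Also, $z^\top Pz$ is nonincreasing along trajectories. With~\eqref{eq:ellsafe}, this gives $\rho_K(x_j)\le1$ for all $j$, and safety follows because $\rho_K$ is convex. For the converse, the matrix $P$ of Theorem~\ref{thm:barrier} satisfies $z(x_j)^\top Pz(x_j)<1$. Add to it a sufficiently small positive multiple of any solution of~\eqref{eq:lmia}.
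\end{proof}

For a given $K$, condition~\eqref{eq:lmi} is a linear matrix inequality. When $D=0$, it is bilinear in $(K,P)$.

\begin{remark}[Role of time invariance]
Theorem~\ref{thm:barrier} concerns a single closed-loop matrix. For switched linear systems, the degree of a common polynomial Lyapunov function admits no uniform bound, even in the plane~\cite{mason}.
\end{remark}

\section{Near-Optimal Controllers with Safety Margins}
We now turn to Problem~\ref{prob:optimal}. The number of unknowns in~\eqref{eq:lmi} grows as $\epsilon$ decreases. We therefore replace $P$ by a scalar discount rate. The averaging argument in the next proof follows Borwein and Erd\'elyi~\cite{borwein}.

\begin{lemma}[Discounted test for the peak]\label{lem:discount}
Suppose $F\in\real^{n\times n}$ has no eigenvalue with positive real part. Let $\eta:\real^n\to\real$ be affine, let $x\in\real^n$, and define
\[
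\Lambda(F,\eta,x,s)=s\int_0^\infty e^{-st}\,\eta(e^{Ft}x)^{2k}\,dt,\qquad s>0 .
\]
Then
\begin{equation}\label{eq:sandwich}
\sup_{s>0}\Lambda\le\sup_{t\ge0}\eta(e^{Ft}x)^{2k}\le6N\sup_{s>0}\Lambda .
\end{equation}
\end{lemma}
\begin{proof}
The left inequality holds because $se^{-st}$ is a probability density. For the right one, let $\mathcal{E}$ be the space of functions $t\mapsto\pi(e^{Ft}x)$, where $\pi$ is a real polynomial of degree at most $k$. This space is invariant under translations of $t$, has dimension at most $N$, and contains $f(t)=\eta(e^{Ft}x)^k$.

Fix $T>0$. The elements of $\mathcal{E}$ are analytic, so $\mathcal{E}$ has a basis $\{f_j\}$ that is orthonormal in $L^2[0,T]$. Since $\int_0^T\sum_jf_j^2\,dt\le N$, some $\tau\in[0,T]$ satisfies $\sum_jf_j(\tau)^2\le N/T$. Expand $f(\cdot+T-\tau)$ in this basis and evaluate it at $\tau$. The Cauchy--Schwarz inequality gives
\[
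f(T)^2\le\frac NT\int_{T-\tau}^{2T-\tau}f^2\,dt\le\frac NT\int_0^{2T}f^2\,dt .
\]
For $s=1/(2T)$, we have $e^{-st}\ge1/e$ on $[0,2T]$. Hence $f(T)^2\le2eN\Lambda(F,\eta,x,s)$, and $2e<6$. The case $T=0$ follows by continuity.
\end{proof}

Unlike the peak, $\Lambda$ is a rational function of the data. Let $\tilde z$ and $\tilde G$ be the lift of $\dot x=Fx$ from Section~\ref{sec:lifts}, with $2k$ in place of $k$. Writing $\eta(x)^{2k}=\eta(0)^{2k}+\tilde\ell^\top\tilde z(x)$, we have
\begin{equation}\label{eq:rational}
\Lambda=\eta(0)^{2k}+s\,\tilde\ell^\top(sI-\tilde G)^{-1}\tilde z(x).
\end{equation}
Here $\det(sI-\tilde G)>0$ for $s>0$, because $\tilde G$ has no positive eigenvalue.

We use the following consequence of cylindrical algebraic decomposition~\cite[Ch.~11]{bpr}. Given a first-order formula over the reals with rational coefficients, one can decide whether the set it defines is empty and, if not, compute a point of it with real algebraic coordinates. When the total number of variables is fixed, the time is polynomial in the length of the formula, the degrees, and the bit size of the coefficients.

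\begin{theorem}[Complete synthesis up to a tolerance]\label{thm:synthesis}
There is an algorithm with the following behavior. Its input consists of a rational system~\eqref{eq:plant} with $\norm{d}_\infty<1$, rational $Q$, $R$, and $\epsilon\in(0,1]$, a rational or infinite $\gamma$, and semialgebraic sets $\Xc$, $\Kc$, and $\Dc\ni I$, which may be unbounded. It does one of the following:
\begin{enumerate}
\item it correctly reports that $\Mc_\epsilon$ is empty;
\item it returns $K^\star\in\Mc_0$, with real algebraic entries, such that $J(K^\star)\le J(K)+\epsilon$ for all $K\in\Mc_\epsilon$.
\end{enumerate}
For fixed $n$ and $m$, its running time is polynomial in the input length and $1/\epsilon$.
\end{theorem}
\begin{proof}
Let $\hat\Mc$ be the set of $K\in\Kc$ such that $A_{\Delta K}$ is Hurwitz for all $\Delta\in\Dc$, $\norm{S_K}_\infty<\gamma$, and
\begin{equation}\label{eq:test}
6N\,\Lambda(A_{\Delta K},y_{\Delta K,i},x,s)\le1
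\end{equation}
for all $\Delta\in\Dc$, $i\in[p]$, $x\in\Xc$, and $s>0$. The right inequality in~\eqref{eq:sandwich} gives $\hat\Mc\subseteq\Mc_0$. By~\eqref{eq:k}, $(1+\epsilon)^{2k}>6N$, so the left inequality gives $\Mc_\epsilon\subseteq\hat\Mc$.

Next we describe $\hat\Mc$ and $J$ by first-order formulas. We express stability by the Routh--Hurwitz criterion, the bound on $S_K$ by the bounded-real lemma~\cite[Sec.~2.7.3]{boyd}, and the cost by~\eqref{eq:cost}. By~\eqref{eq:rational} and Cramer's rule, multiplying~\eqref{eq:test} by $\det(sI-\tilde G)$ turns it into an equivalent polynomial inequality in $(K,\Delta,x,s)$. Hence the set
\[
\{K^\star\in\hat\Mc:\ J(K^\star)\le J(K)+\epsilon\ \ \forall K\in\hat\Mc\}
\]
is defined by a formula whose number of variables depends only on $n$ and $m$. Since $J\ge0$, this set is empty only if $\hat\Mc$ is. The algorithm reports 1) if the set is empty, and returns one of its points otherwise. Correctness follows from $\Mc_\epsilon\subseteq\hat\Mc\subseteq\Mc_0$.

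Finally, fix $n$ and $m$. The matrix $\tilde G$ has fewer than $\binom{n+2k}{n}$ rows, which by~\eqref{eq:kbound} is polynomial in $1/\epsilon$ and $\log p$. The determinants in Cramer's rule are thus polynomials in a fixed number of variables, with polynomially bounded degree and bit size. They can be computed in polynomial time by interpolation. The bound on the running time follows.
\end{proof}

The returned gain satisfies the original constraints exactly, for every $\Delta\in\Dc$. The tolerance can also be moved to the other side by applying the algorithm to the output $y/(1+\epsilon)$. It then either proves that $\Mc_0$ is empty, or returns a gain with peak at most $1+\epsilon$ whose cost is at most $\inf_{\Mc_0}J+\epsilon$.

The same argument applies to the transient bounds of~\cite{hpw}.

\begin{corollary}[Stabilization with a transient bound]
Given rational $A$, $B$, $M\ge1$, $\beta<0$, and $\epsilon\in(0,1]$, one can either compute $K$ with $\norm{e^{A_Kt}}_2\le Me^{\beta t}$ for all $t\ge0$, or prove that no gain satisfies this bound with $M/(1+\epsilon)$ in place of $M$. For fixed $n$ and $m$, the time is polynomial in the input length and $1/\epsilon$.
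\end{corollary}
\begin{proof}
Take $p=1$ in~\eqref{eq:k}, and let $F=A_K-\beta I$. Require that $F$ have no eigenvalue with positive real part, which is a first-order condition and is necessary for either bound. Require also that $6N\Lambda(F,\eta_c,x,s)\le1$ for all $s>0$ and all unit vectors $c$ and $x$, where $\eta_c(x)=c^\top x/M$. By~\eqref{eq:sandwich}, these conditions imply the bound with $M$ and are implied by the bound with $M/(1+\epsilon)$. They are decided as in Theorem~\ref{thm:synthesis}.
\end{proof}

\begin{remark}[Structure and complexity]
The set $\Kc$ can encode decentralized gains and static output feedback. After augmenting the state, it can also encode dynamic controllers of a given order. The exponent in the running time grows quickly with $n$ and $m$, and we do not claim that the algorithm is practical. Unless $\mathrm{P}=\mathrm{NP}$, the time cannot be polynomial in $n$ and $m$ as well. Indeed, the case $\Xc=\{0\}$, $d=0$, $\Dc=\{I\}$, $\gamma=\infty$ includes static output feedback stabilization, which is NP-hard~\cite{lofberg}.
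\end{remark}

\section{Undecidability of Exact Safe Stabilization}
In this section, we show that no algorithm solves Problem~\ref{prob:existence} without a tolerance. We use state constraints to force the closed loop to contain oscillators whose frequencies solve a Diophantine equation. The use of periodicity to encode integers is known from matrix-exponential equations~\cite{ouaknine}. Here the gain is unstructured, so the constraints must also impose the structure. They must do so with one bounded safe set, however large the integers are.

\subsection{Frequency systems}
A \emph{frequency system} has real unknowns $\omega_0,\dots,\omega_r$, with $\omega_0=0$ and $\omega_1=1$. It consists of finitely many conditions of the forms
\begin{subequations}
\begin{align}
\textstyle\sum_ja_j\omega_j&=0,\label{eq:L}\\
\textstyle\sum_ja_j\omega_j^2&=0,\label{eq:Q}\\
\cos(\omega_j\ln2)&=1,\label{eq:Z}
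\end{align}
\end{subequations}
with rational coefficients $a_j$.

\begin{lemma}[An undecidable family]\label{lem:frequency}
There are frequency systems $\Sigma_\nu$, $\nu\in\mathbb{N}$, that differ only in the equation $\omega_2-\nu\omega_1=0$ and whose solvability is undecidable.
\end{lemma}
\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{matiyasevich}, there is an integer polynomial $\mathcal{P}$ for which it is undecidable, given $\nu\in\mathbb{N}$, whether $\mathcal{P}(\nu,\theta)=0$ for some integer vector $\theta$.

With auxiliary unknowns, conditions~\eqref{eq:L} and~\eqref{eq:Q} express any rational polynomial equation. Constants are multiples of $\omega_1$, sums are linear, and a product $ab=c$ is equivalent to
\[
(a+b)^2-(a-b)^2=(c+1)^2-(c-1)^2 .
\]
Condition~\eqref{eq:Z} says that $\omega_j\in\kappa\mathbb{Z}$, where $\kappa=2\pi/\ln2\in(9,10)$. Introduce unknowns $\tau,\tau_1,\tau_2$ with $\tau\in\kappa\mathbb{Z}$ and $\tau=9+\tau_1^2=10-\tau_2^2$. These conditions are solvable and force $\tau=\kappa$. The condition $\tau\theta_i\in\kappa\mathbb{Z}$ then says that the unknown $\theta_i$ is an integer. It remains to impose $\omega_2=\nu\omega_1$ and $\mathcal{P}(\omega_2,\theta)=0$.
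\end{proof}

\subsection{Encoding by envelope tests}
Consider a state $\xi=(\xi^a,\xi^b,\xi^c)$, with $\xi^a,\xi^b\in\real^{2r+2}$ and $\xi^c\in\real^2$. Split it into consecutive blocks of size two, and number the blocks of $\xi^a$ and of $\xi^b$ by $0,\dots,r$. Let $\Omega=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. We call a matrix $F$ \emph{admissible} if, under $\dot\xi=F\xi$,
\begin{equation}\label{eq:rows}
\dot\xi^a_0=-\xi^a_0,\quad\dot\xi^a_1=(\Omega-I)\xi^a_1,\quad e_1^\top\dot\xi^c=e_2^\top\xi^c .
\end{equation}
This prescribes five rows of $F$ and leaves the others free.

A \emph{test} is a triple $(l,v,\varphi)$ consisting of two rational vectors and one of the envelopes
\[
\varphi_j(t)=(1-e^{-t})^j,\ j\in\{2,3,4\},\quad\varphi_\star(t)=(1-2e^{-t})^2 .
\]
Its \emph{signal} is $l^\top e^{Ft}v$. We say that $F$ \emph{passes} the test if $|l^\top e^{Ft}v|\le\varphi(t)$ for all $t\ge0$.

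For $\bar l,\bar v\in\real^{2r+2}$, write $[\bar l,\bar v,\varphi]$ for the test with $l=(\bar l,-\bar l,0)$ and $v=(\bar v,\bar v,0)$. Let $e_{j,1},e_{j,2}\in\real^{2r+2}$ be the unit vectors of block $j$, and let $o=\sum_je_{j,1}$. We associate the following tests with $\Sigma_\nu$.
\begin{itemize}
\item[T1.] $(e_i,e_j,\varphi_2)$, for all coordinates $i,j$ of $\xi$ in different blocks.
\item[T2.] $((e_i,-e_i,\delta_{ij}e_2),(e_j,e_j,\delta_{ij}e_1),\varphi_2)$, for all $i,j\in[2r+2]$.
\item[T3.] $[q_j-q_0,\,q_j+q_0,\,\varphi_3]$, where $q_j=a\,e_{j,1}+b\,e_{j,2}$, for all $j\ge2$ and $(a,b)\in\{(1,0),(0,1),(1,1)\}$.
\item[T4.] $[\sum_ja_je_{j,2},\,o,\,\varphi_3]$, for each condition~\eqref{eq:L}.
\item[T5.] $[\sum_ja_j(e_{j,1}-e_{0,1}),\,o,\,\varphi_4]$, for each condition~\eqref{eq:Q}.
\item[T6.] $[e_{j,1}-e_{0,1},\,o,\,\varphi_\star]$, for each condition~\eqref{eq:Z}.
\end{itemize}
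Finally, we divide each nonzero $l$ and $v$ by its $1$-norm. These positive factors do not affect the next proof, so we omit them there. Only one vector $l$, in a test of type T4, depends on $\nu$.

\begin{lemma}[Tests encode frequency systems]\label{lem:tests}
The system $\Sigma_\nu$ is solvable if and only if some admissible Hurwitz matrix $F$ passes all tests T1--T6. In that case, $F$ can be chosen so that all entries of $e^{Ft}$ lie in $[-1,1]$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Suppose $F$ is admissible and Hurwitz and passes all tests. A signal bounded by $\varphi_2$ has zero derivative at $t=0$, that is, $l^\top Fv=0$. By T1, $F=\blkdiag(G,G',E)$ has diagonal blocks of size two, with $G=\blkdiag(G_0,\dots,G_r)$. By T2, $G'=G-\mu I$, where $\mu=-E_{21}$. The first row of $E$ is $(0,1)$, so $\det E=\mu$. Since $E$ is Hurwitz, $\mu>0$. The signal of $[\bar l,\bar v,\varphi]$ is therefore
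\begin{equation}\label{eq:signal}
(1-e^{-\mu t})\,\psi(t),\qquad\psi(t)=\bar l^\top e^{Gt}\bar v,
\end{equation}
and the envelope $\varphi_j$ forces $\psi(t)=O(t^{j-1})$ as $t\to0$.

By~\eqref{eq:rows}, $G_0=-I$ and $G_1=\Omega-I$. For T3, the condition $\dot\psi(0)=0$ says that the quadratic form of $G_j+I$ vanishes at $(1,0)$, $(0,1)$, and $(1,1)$. Thus $G_j=\omega_j\Omega-I$ for some real $\omega_j$, with $\omega_0=0$ and $\omega_1=1$. The functions $\psi$ are then
\begin{equation}\label{eq:psi}
\begin{aligned}
\text{T3:}&\quad(a^2+b^2)\,e^{-t}(\cos\omega_jt-1),\\
\text{T4:}&\quad\textstyle e^{-t}\sum_ja_j\sin\omega_jt,\\
\text{T5:}&\quad\textstyle e^{-t}\sum_ja_j(\cos\omega_jt-1),\\
\text{T6:}&\quad e^{-t}(\cos\omega_jt-1).
\end{aligned}
\end{equation}
For T4, $\psi=O(t^2)$ is equivalent to~\eqref{eq:L}. For T5, $\psi=O(t^3)$ is equivalent to~\eqref{eq:Q}. For T6, $\varphi_\star(\ln2)=0$ forces~\eqref{eq:Z}. Hence $\omega$ solves $\Sigma_\nu$.

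Conversely, let $\omega$ solve $\Sigma_\nu$. For $\mu\in(0,1/2]$, set $G_j=\omega_j\Omega-I$, $G'=G-\mu I$, and $E=\left[\begin{smallmatrix}0&1\\-\mu&-1-\mu\end{smallmatrix}\right]$. The resulting $F$ is admissible and Hurwitz. With $\chi(t)=\int_0^te^{-\mu(t-\tau)}e^{-\tau}d\tau$, we have
\[
e^{Et}=\begin{bmatrix}e^{-t}+\chi&\chi\\-\mu\chi&e^{-t}-\mu\chi\end{bmatrix},\qquad0\le\chi\le1-e^{-t}.
\]
The other blocks of $e^{Ft}$ are damped rotations, so all entries of $e^{Ft}$ lie in $[-1,1]$.

We claim that each signal is bounded in absolute value by $c\mu\varphi(t)$, where $\varphi$ is its envelope and $c$ may depend on $\omega$ but not on $\mu$. The signals of T1 vanish identically. A signal of T2, divided by $\mu$, equals
\[
(e^{Gt})_{ij}\int_0^te^{-\mu\tau}d\tau-\delta_{ij}\chi(t).
\]
This function and its derivative vanish at $t=0$. It is bounded by $2$, and its second derivative is bounded on $[0,1]$ uniformly in $\mu$. This proves the claim for T2. For T3--T6, the signal~\eqref{eq:signal} is bounded by $\mu t|\psi(t)|$. The function $t\psi(t)$ is analytic, bounded on $[0,\infty)$, and independent of $\mu$. Since $\omega$ solves $\Sigma_\nu$, \eqref{eq:psi} shows that it vanishes at the zero of the envelope to at least the same order as the envelope. In particular, for T6, $\cos\omega_jt-1$ and its derivative both vanish at $\ln2$. Since each envelope tends to $1$, the claim follows.

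There are finitely many tests, so $F$ passes all of them when $\mu$ is small enough.
\end{proof}

\subsection{From tests to state constraints}

\begin{theorem}[Exact safe stabilization is undecidable]\label{thm:undecidable}
There exist a rational pair $(A,B)$, a rational polytope $\Xc$, and a computable sequence of rational matrices $C_\nu$ such that the following is undecidable: given $\nu\in\mathbb{N}$, is there a safe stabilizing $K\in\real^{m\times n}$ for the output $y=C_\nu x$? Moreover, $\Xc$ and the sets $\{x:\norm{C_\nu x}_\infty\le1\}$ are compact and symmetric, and they contain the origin in their interior.
\end{theorem}
\begin{proof}
Number the tests as $(l_i,v_i,\varphi^i)$. Each envelope takes values in $[0,1]$ and can be written as $\varphi^i(t)=1-\sum_{j=1}^4b_{ij}e^{-jt}$, with integers $|b_{ij}|\le6$.

The plant has state $x=(\xi,w)$. Five coordinates of $\xi$ obey~\eqref{eq:rows}, and each of the others is an integrator with its own input. The vector $w$ has four entries for each test, with $\dot w_{ij}=-jw_{ij}$ for $j\in[4]$. Let $g_i(w)=\sum_jb_{ij}w_{ij}$. The constrained outputs are all coordinates of $x$ and the functions $g_i(w)\pm l_i^\top\xi$. The constraints therefore read
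\begin{equation}\label{eq:constraints}
\norm{x}_\infty\le1,\qquad|g_i(w)|+|l_i^\top\xi|\le1\quad\forall i .
\end{equation}
Let $w^i$ have ones in the four entries of test $i$ and zeros elsewhere. Let $\Xc$ be the convex hull of the points $(\pm v_i,\pm w^i)$, with all choices of signs, and the points $\pm e_j/6$ for $j\in[n]$. Neither the plant nor $\Xc$ depends on $\nu$, and the sets have the stated properties.

Suppose $K$ is safe and stabilizing. The closed loop satisfies $\dot\xi=F\xi+Hw$ with $F$ admissible. Since the closed-loop matrix is block triangular, $F$ is Hurwitz. Consider the two initial states $(\pm v_i,w^i)$. For both, $g_i(w(t))=1-\varphi^i(t)$. The corresponding trajectories $\xi_\pm$ satisfy $\xi_+(t)-\xi_-(t)=2e^{Ft}v_i$. By~\eqref{eq:constraints}, $|l_i^\top\xi_\pm(t)|\le\varphi^i(t)$, so $F$ passes test $i$. By Lemma~\ref{lem:tests}, $\Sigma_\nu$ is solvable.

Conversely, suppose $\Sigma_\nu$ is solvable. Take $F$ from Lemma~\ref{lem:tests}, with the entries of $e^{Ft}$ in $[-1,1]$. Choose the gain that realizes this $F$ and $H=0$. This gain is stabilizing, and by convexity it suffices to check~\eqref{eq:constraints} from the points that generate $\Xc$. At each of them, $\norm{\xi(0)}_1\le1$. Hence $\norm{x(t)}_\infty\le1$ and $|l_i^\top\xi(t)|\le1$ for all $i$. From $(\pm v_i,\pm w^i)$, constraint $i$ holds because $F$ passes test $i$, and every other constraint $i'$ holds because $g_{i'}(w(t))=0$. From $\pm e_j/6$, either $w\equiv0$, or $\xi\equiv0$ and $|g_i(w(t))|\le1$. So the gain is safe.

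Thus a safe stabilizing gain exists if and only if $\Sigma_\nu$ is solvable. Lemma~\ref{lem:frequency} completes the proof.
\end{proof}

\begin{remark}[No computable bound on the gain]
In this family, no computable function of $\nu$ bounds the norm of some safe stabilizing gain for every feasible $\nu$. The frequencies $\omega_j$, $j\ge2$, are entries of $-K$ and include the integers $\theta_i$. Such a bound would therefore reduce $\mathcal{P}(\nu,\theta)=0$ to a finite search.
\end{remark}

\section{Example}\label{sec:example}
Consider $\dot x_1=x_2$, $\dot x_2=u$, with constraints $|x_1|\le1$ and $|x_2|\le1$. Let $\Xc=[-a,a]^2$ with $0<a<1$.

By~\cite{source}, the global HOCBF inequalities for the position require $K=[\alpha_1\alpha_2,\ \alpha_1+\alpha_2]$, and those for the velocity require $K=[0,\ \alpha_3]$. No positive slopes satisfy both. Quadratic certificates fail when $a>1/\sqrt2$. Indeed, if $\{x^\top Px\le1\}$ lies in the unit square, then $P_{11},P_{22}\ge1$. If it contains the vertices of $\Xc$, then $a^2\tr P\le1$.

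Nevertheless, safe gains exist for every $a<1$. Take $K=[\lambda,\ \lambda+1]$ with $\lambda>0$, and let $\zeta=x_1+x_2/\lambda$. Then
\[
\dot\zeta=-\zeta,\quad\dot x_1=\lambda(\zeta-x_1),\quad\dot x_2=-\lambda(\zeta+x_2).
\]
Hence $\rho_K(x)\le a(1+1/\lambda)$ on $\Xc$. If $\epsilon\in(0,1]$ and $a(1+\epsilon)<1$, all sufficiently large $\lambda$ give $\epsilon$-safe gains. Corollary~\ref{cor:lmi} certifies this whole unbounded family at one degree, although the ratio of the closed-loop poles $-\lambda$ and $-1$ tends to infinity.

\section{Conclusions}
For linear systems with two-sided affine constraints that hold strictly at the origin, polynomial barrier functions of an explicit degree certify every stabilizing gain that is safe with a given margin. Safe linear synthesis with a quadratic cost, stability margins, and constant gain errors can be solved up to any tolerance, in polynomial time when the numbers of states and inputs are fixed. Without the tolerance, even existence is undecidable. Our positive results do not cover constraints with no bound on the opposite side, persistent disturbances, or time-varying uncertainty. We also do not know whether the degree bound~\eqref{eq:kbound} is of optimal order.

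\end{document}
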